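\documentclass[12pt]{article}

\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\F}{\mathbb{F}}
\newcommand{\ex}{\mathrm{ex}}
\newcommand{\nm}{\mathrm{nm}}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\tg}[1]{\langle #1 \rangle}

\title{\Large Finding a Good Order for Combining Recycled Answers\\ in Abduction Is NP-Hard}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lin and You showed that computed answers can be recycled in rewrite systems for abduction, and asked for a system that decides how best to recycle them. We study this question in the model where the answers for the subgoals of a rule are combined two at a time, and every combination is stored as a list of minimal explanations. For every $\varepsilon>0$, we show that it is NP-hard to distinguish programs with $n$ abducibles for which some order keeps all stored answers polynomial from programs for which every order and every grouping stores $2^{n^{1/2-\varepsilon}}$ explanations. This holds for programs without negation or recursion, with polynomially many subgoals, and with final explanations of constant size. The exponent $1/2$ is optimal for such programs unless P${}={}$NP, since an order that stores $2^{O(\sqrt n\log^2 n)}$ explanations can always be found in polynomial time. The result applies equally to the choice of an edge order in Berge's algorithm for hypergraph transversals. With a smaller exponent, it also holds when answers are stored as DNNF circuits.
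\end{abstract}

\section{Introduction}

This paper is about the following question. An observation is defined by a conjunction of subgoals, and the explanations of each subgoal have been computed. To explain the observation, we combine the computed answers two at a time, storing each combination for later use. The final answer does not depend on how we proceed, but the answers stored on the way can be small under one order and exponentially large under another. When a good order exists, can it be found?

The question comes from the work of Lin and You \cite{ly04}. They proved that their rewrite procedures for abduction \cite{ly02} stay sound and complete when computed answers are recycled, and they observed large savings in experiments. They suggested computing goals in the order of their dependencies, and left open the design of a system that would analyse a program and find the best way to recycle. Dependencies give no guidance among independent subgoals of one rule, which is the case considered here.

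We answer the question negatively. Let $n$ be the number of abducibles. Our main result (Theorem~\ref{main}) says that, for every $\varepsilon>0$, it is NP-hard to tell whether some order keeps every stored answer polynomial in $n$, or every order and grouping stores an answer with $2^{n^{1/2-\varepsilon}}$ minimal explanations. On programs with polynomially many subgoals and final explanations, which include our hard instances, a greedy rule always achieves $2^{O(\sqrt n\log^2n)}$ (Theorem~\ref{upper}). So, unless P${}={}$NP, no efficient analysis improves the exponent $1/2$ of this worst-case guarantee, even when it is promised that a polynomial order exists.

Combining answers in this way is an old idea. In hypergraph theory it is called Berge multiplication \cite{berge}, and the effect of the order has been studied by Takata \cite{takata} and by Boros, Elbassioni and Makino \cite{bem}. The guarantee just mentioned is essentially due to the latter authors. Large intermediate results are also a known obstacle in bottom-up knowledge compilation \cite{dcm}, and large tables are one in tabled abduction \cite{ds20}. The bounds in \cite{takata,bem,dcm} concern how large the intermediate results must be in the worst case. A lower bound of that kind, however strong, leaves room for a rule that finds a good order whenever there is one. To our knowledge, such a rule had not been excluded for Berge multiplication.

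The closest results in spirit are the theorem of Atserias and M\"uller that automating resolution is NP-hard \cite{am}, and the hardness of approximating join orders under a cost model based on selectivities \cite{cegy}. A feature of our theorem is that the underlying reasoning task is easy. All final explanations have constant size, so they can be found by exhaustive search and handed to the analyser in advance. The hardness lies entirely in the choice of what to combine.

The theorem concerns procedures that compute a stored answer in full, independently of where it will be used, as is done for the computed rules of \cite{ly04}. It gives no lower bound for procedures that treat the remaining subgoals differently for different partial explanations, or that split on abducibles. Such procedures can be quasi-polynomial in the size of the input and output on the programs considered here \cite{elb06,fk}.

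The next section defines these programs. Section~\ref{plans} defines recycling plans and reviews what is known about them. Section~\ref{hard} proves the main theorem, and Section~\ref{dnnf} extends it to compressed answers. Section~\ref{strategy} gives the strategy that matches the lower bound.

\section{Programs and Explanations}

Let $A$ be a set of $n$ abducible atoms, and $J$ a set of $m$ indices, which we call \emph{points}. A \emph{flat program} $P$ is given by a nonempty set $E_p\subseteq A$ for each $p\in J$. If $J=\{1,\ldots,m\}$, its rules are
\[
g\leftarrow c_1,\ldots,c_m. \qquad\qquad c_p\leftarrow a. \quad (p\in J,\ a\in E_p)
\]
It has no negation and no recursion, so the usual semantics of logic programs agree on it. We write $|P|$ for its size, and call it \emph{irredundant} if $E_p\not\subseteq E_{p'}$ whenever $p\ne p'$.

For $S\subseteq J$, the conjunction of the subgoals $c_p$ with $p\in S$ is equivalent, under the completion of $P$, to
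\[
g_S=\bigwedge_{p\in S}\ \bigvee_{a\in E_p}a .
\]
A set $T\subseteq A$ \emph{explains} a monotone formula if making the members of $T$ true makes the formula true. Let $\ex(S)$ be the number of inclusion-minimal explanations of $g_S$. It will be convenient to work with the complements
\[
K_p=A\setminus E_p .
\]

\begin{lemma}\label{basic}
\begin{enumerate}
\item[(i)] $T$ explains $g_S$ iff $T\not\subseteq K_p$ for all $p\in S$. If $T$ is a minimal explanation, then every $v\in T$ has a \emph{witness}, that is, a point $p\in S$ with $T\setminus K_p=\{v\}$.
\item[(ii)] $\ex(S\cup S')\le\ex(S)\,\ex(S')$.
\item[(iii)] A formula obtained from $g_S$ by fixing the truth values of some abducibles has at most $\ex(S)$ minimal explanations.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (i) restates the definitions. Every minimal explanation occurs as a term in every negation-free disjunctive normal form (DNF) of a formula. Multiplying two such DNFs gives (ii), and substituting constants in one gives (iii).
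\end{proof}

\section{Recycling Plans}\label{plans}

\subsection{Plans and orders}

In \cite{ly04}, the \emph{computed rule} for a goal rewrites it directly to its normal form, a disjunction of explanations. These carry contexts, which are used to detect inconsistency. When $g$ is rewritten in a flat program only positive literals arise, so contexts never conflict and we omit them.

\begin{definition}
A \emph{plan} for $P$ is a sequence $S_1,\ldots,S_t=J$ of subsets of $J$, each of which is a singleton or the union of two earlier sets. Its \emph{peak} is $\max_i\ex(S_i)$. An \emph{order} is a listing of $J$, regarded as the plan that consists of the singletons and the nonempty prefixes. The least peak of an order is denoted by $\opt(P)$.
\end{definition}

A step $S=S'\cup S''$ names a goal by the rule $g_S\leftarrow g_{S'},g_{S''}$. Its computed rule is obtained by recycling those of $g_{S'}$ and $g_{S''}$, distributing $\wedge$ over $\vee$, and deleting repeated and non-minimal disjuncts. The deletion is an addition to the rewrite rules of \cite{ly04}, and can only make the answers smaller. The sets $S'$ and $S''$ may overlap, and an answer may be recycled any number of times. The time needed to carry out a plan is at least its peak, and at most polynomial in its peak, its length and $|P|$.

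\begin{example}
Take a subgoal with the two explanations $x_i$ and $y_j$ for every pair $(i,j)\in\{1,\ldots,k\}^2$. The observation has two minimal explanations, all the $x_i$ or all the $y_j$. If the pairs are listed row by row, no prefix has more than three. If the pairs $(i,i)$ come first, the $k$-th prefix has $2^k$.
\end{example}

The same choice arises for negative observations. If an atom $h$ is defined by $m$ rules whose bodies are the sets $E_p$, then $\neg h$ is rewritten to $\bigwedge_p\bigvee_{a\in E_p}\neg a$. Up to the signs of the abducibles this is $g_J$, so our results also apply to the order in which the rules for one atom are refuted.

\subsection{Previous results}

The minimal explanations of $g$ are the minimal transversals of the hypergraph with edges $E_p$, and carrying out an order is Berge multiplication. Takata \cite{takata} gave hypergraphs on which every order has peak $M^{\Omega(\log\log M)}$, where $M$ is the size of the input and output. Elbassioni \cite{elb26} showed that this is the exact order of growth for that family. Boros, Elbassioni and Makino \cite{bem} proved that an order of output-subexponential peak always exists, and found polynomial or quasi-polynomial orders for several classes of hypergraphs. De Colnet and Mengel \cite{dcm} proved exponential lower bounds for arbitrary groupings of non-monotone clauses, with results stored as structured DNNF circuits. They ask for a better understanding of the effect of the clause order.

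\section{The Hardness of Finding a Plan}\label{hard}

We begin with an example that shows how a program can constrain its own plans.

\begin{example}
Let $E_0=\{u\}$ and $E_i=\{u,x_i,y_i\}$ for $1\le i\le k$. If $0\in S$ then $\ex(S)=1$. If $0\notin S$ and $S\ne\emptyset$, then $\ex(S)=2^{|S|}+1$. Thus every set in a good plan obeys a constraint: if it contains many of the points $1,\ldots,k$, then it contains the point $0$.
\end{example}

We shall call such a constraint a trap. In the example it is enough to put the point $0$ first. Our program has many traps, arranged along the wires of a monotone circuit. They ensure that a set with many points at a gate also has many points at enough children to make the gate true. Further traps lead from the inputs back to the output, and take effect when too many inputs have been used. A good plan then exists only if the circuit accepts an assignment with few true inputs. To reach the exponent $1/2$, the traps have to share their abducibles, and most of the work goes into showing that they do not interfere with one another.

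Throughout this section, $\varphi$ is a 3-CNF formula with $\nu$ variables, at least one clause and no repeated clauses. We assume that $\nu$ is sufficiently large, adding unused variables if necessary. Further, $q\ge\nu^3$ is a prime and $\F$ is the field with $q$ elements.

\subsection{A monotone circuit}

The next lemma is a gap statement of the kind studied for the minimum monotone satisfying assignment problem \cite{abmp,ds04,umans}. We need a particular form of it, which we prove directly using polynomial fingerprints.

\begin{lemma}\label{circuit}
In time $q^{O(1)}$ one can construct a monotone circuit without constants, of depth $O(\nu)$ and unbounded fan-in, with inputs $[j,z,u]$ for $1\le j\le\nu$ and $z,u\in\F$, such that:
\begin{enumerate}
\item[(i)] if $\varphi$ is satisfiable, the circuit accepts an assignment in which, for each $j$ and $z$, exactly one input $[j,z,u]$ is true;
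\item[(ii)] if $\varphi$ is unsatisfiable, every accepted assignment has at least $q^2/(8\nu)$ true inputs.
\end{enumerate}
\end{lemma}

\begin{proof}
For $x\in\F^\nu$ and $z\in\F$ let $h_z(x)=\sum_{i=1}^\nu x_iz^{i-1}$. Two distinct vectors have the same value under $h_z$ for fewer than $\nu$ choices of $z$. Let $\mathcal H$ consist of the following linear maps from $\F^\nu$ to $\F^2$: the maps $(h_z,h_{z'})$ for $z,z'\in\F$, and the maps $\pi_i(x)=(x_i,x_i)$.

Put $L=\lfloor q/(2\nu)\rfloor$. On any set of at most $2L$ vectors, some member of $\mathcal H$ is injective. Indeed, for random $z,z'$ the expected number of colliding pairs is at most $\binom{2L}{2}(\nu/q)^2<1$.

Let $e_j$ be the $j$-th unit vector. An assignment to the inputs determines sets of $0/1$ vectors by $U_0=\{0\}$ and
\begin{align*}
U'_j&=\{x+be_j : x\in U_{j-1},\ b\in\{0,1\}\},\\
U_j&=\{x\in U'_j : [j,z,h_z(x)]\text{ is true for all }z\in\F\}.
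\end{align*}
The circuit keeps track of the images of these sets under pairs of maps. For $f,f'\in\mathcal H$ and $v,v'\in\F^2$, let $G_0(f,v,f',v')$ be the constant that is true iff $v=v'=0$. For $1\le j\le\nu$ define
\begin{align*}
G'_j(f,v,f',v')&=\bigvee_{b\in\{0,1\}}G_{j-1}\big(f,\,v-bf(e_j),\,f',\,v'-bf'(e_j)\big),\\
G_j(f,v,f',v')&=\bigwedge_{\hat f\in\mathcal H}\ \bigvee_{t\in\F^2}\Big(G'_j(\hat f,t,f,v)\wedge G'_j(\hat f,t,f',v')\\
&\qquad\qquad\wedge\bigwedge_{z\in\F}\bigvee_{u\in\F}\big(G'_j(\hat f,t,(h_z,h_z),(u,u))\wedge[j,z,u]\big)\Big).
\end{align*}
Regard a clause $C$ as the set of pairs $(i,b)$ such that $x_i=b$ satisfies it. The output is
\[
\bigwedge_{\hat f\in\mathcal H}\ \bigvee_{t\in\F^2}\ \bigwedge_{C\in\varphi}\ \bigvee_{(i,b)\in C}G_\nu(\hat f,t,\pi_i,(b,b)).
\]

Say that $x$ \emph{matches} $(f,v,f',v')$ if $f(x)=v$ and $f'(x)=v'$. By induction on $j$, a gate $G'_j$ is true if some $x\in U'_j$ matches its arguments, and a gate $G_j$ is true if some $x\in U_j$ does. For the second statement, take $t=\hat f(x)$. In the same way, the output is true if $U_\nu$ contains a model of $\varphi$.

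Given a model $x$, let $x^{(j)}$ be $x$ with the coordinates after the $j$-th set to zero, and make exactly the inputs $[j,z,h_z(x^{(j)})]$ true. Then $x\in U_\nu$, which proves (i).

For (ii), consider an accepted assignment, and suppose that $|U_j|\le L$ for all $j$. We show by induction that every true gate $G'_j$ is matched by a member of $U'_j$, and every true gate $G_j$ by a member of $U_j$. This is clear for $G_0$, and passes from $G_{j-1}$ to $G'_j$ by linearity.

Let $G_j(f,v,f',v')$ be true. Choose $\hat f$ injective on $U'_j$, and $t$ for which the corresponding disjunct is true. All true gates $G'_j(\hat f,t,\cdot,\cdot)$ are matched by the same vector, the unique $x\in U'_j$ with $\hat f(x)=t$. Hence $f(x)=v$, $f'(x)=v'$, and $[j,z,h_z(x)]$ is true for every $z$. So $x\in U_j$, which completes the induction. Choosing $\hat f$ injective on $U_\nu$ at the output now gives a single vector that satisfies all clauses, contrary to the assumption of (ii).

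Therefore some $U_j$ contains $L$ distinct vectors. The true inputs $[j,z,h_z(x)]$ that they give number at least
\[
qL-\nu\binom L2\ \ge\ \frac{3qL}{4}\ \ge\ \frac{q^2}{8\nu}.
\]

Finally, replace the constant false by the conjunction of all inputs, and true by their disjunction. This can affect only the all-false assignment, which is now rejected, and the all-true assignment, which meets the bound in (ii).
\end{proof}

We put the circuit in a normal form. The gates read by a gate are its \emph{children}, and inputs count as gates. Delete the gates that do not lead to the output. Reduce fan-in and fan-out to two with balanced trees, using unary gates that copy their child. Subdivide wires so that each joins consecutive layers, with all inputs in the last layer. Then insert a new unary gate on every wire, and add one above the output. Give the two children of each binary conjunction the \emph{sides} $0$ and $1$, and give all other gates the side $0$. The resulting circuit computes the same function and has the following properties.
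\begin{itemize}
\item It has layers $1,\ldots,d$, with $4\le d=O(\nu\log q)$, and at most $q^\lambda$ gates, where the integer $\lambda$ is an absolute constant.
\item Layer $1$ consists of a unary gate $o_1$, whose child is called $o_2$. Layer $d$ consists of the inputs, and all gates of layer $d-1$ are unary.
\item Every gate has at most two parents. A gate in layer $\ell<d$ has one or two children, which lie in layer $\ell+1$.
\item Say that a gate \emph{uses} side $k$ if it has a child of side $k$. A gate other than an input is true iff, for each side it uses, it has a true child of that side.
\end{itemize}

\subsection{The program}\label{program}

We use $2q$ \emph{copies} of the circuit, indexed by $\kappa=(\sigma,s)\in\{0,1\}\times\F$. We call $\sigma$ the \emph{half} of the copy. There are three kinds of abducibles, and each abducible has a layer.
\begin{itemize}
\item \emph{Blocks.} For each copy $\kappa$ and layer $0\le\ell<d$, there is a block $V_{\kappa,\ell}$ of $2q$ abducibles. Each block $V$ is partitioned into pairs $V^i$, $i\in\F$, called its \emph{holes}.
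\item \emph{Names.} For each copy $\kappa$ and layer $1\le\ell<d$, there are names $(\kappa,\ell,i,u)$, where $1\le i\le2\lambda$ and $u\in\F$.
\item \emph{Tags.} For each layer $1\le\ell<d$ there are tags $\tg{\ell,k,y}$, where $k\in\{0,1\}$ and $y\in\F^2$. In layer $0$ there are tags $\tg{0,\sigma,j,y}$, where $\sigma\in\{0,1\}$, $1\le j\le\nu$ and $y\in\F^2$. Tags do not belong to a copy.
\end{itemize}

Assign distinct polynomials $\rho_X$ over $\F$, of degree less than $\lambda$, to the gates $X$. For $X$ in layer $\ell<d$ put
\[
\nm_\kappa(X)=\{(\kappa,\ell,i,\rho_X(i)) : 1\le i\le2\lambda\}.
\]
Two of these sets share fewer than $\lambda$ elements, so none is contained in the union of two others. This is the superimposed code of Kautz and Singleton \cite{ks}.

There is a special point $*$, for which $K_*$ is the union of all blocks of layer $0$. The \emph{ordinary} points are the triples $p=(\kappa,X,y)$, where $\kappa=(\sigma,s)$ is a copy, $X$ is a gate, and $y=(y_1,y_2)\in\F^2$ is the \emph{position} of $p$. The layer of $p$ is the layer $\ell$ of $X$. The set $K_p$ consists of the following.
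\begin{enumerate}
\item[K1.] The blocks $V_{\kappa,0},\ldots,V_{\kappa,\ell-1}$.
\item[K2.] All names of copy $\kappa$ in layers at most $\ell-2$; the set $\nm_\kappa(X')$ for each parent $X'$ of $X$; and $\nm_\kappa(X)$ if $\ell<d$.
\item[K3.] If $\ell>1$, the tag $\tg{\ell-1,k,y}$, where $k$ is the side of $X$. If $\ell=1$, the tags $\tg{0,\sigma,j,y}$ for all $j$.
\item[K4.] If $\ell<d$: the block $V_{\kappa,\ell}$ without its hole of index $y_1$; and all tags $\tg{\ell,k,(a,b)}$ such that $X$ uses side $k$ and $y_2=ky_1^2+ay_1+b$.
\item[K5.] If $\ell=d$ and $X=[j,z,u]$: the block $V_{(1-\sigma,\,s+y_2),\,0}$ without its hole of index $s$; and the tag $\tg{0,1-\sigma,j,(z,u-s)}$.
\end{enumerate}

Let $P_{\varphi,q}$ be the flat program with $E_p=A\setminus K_p$. It can be constructed in time $q^{O(1)}$, and
\begin{equation}\label{size}
q^2\le n=O(\nu q^2\log q),\qquad m\le2q^{\lambda+3}+1 .
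\end{equation}
We shall use the following fact repeatedly:
\begin{equation}\label{trace}
\text{for each block $V$, the set $K_p\cap V$ is $\emptyset$, $V$, or $V$ without one hole.}
\end{equation}

The program is irredundant. Indeed, $K_*$ meets more than two copies and has no tags, whereas for ordinary $p$ the set $K_p$ meets at most two copies and has tags. Suppose that $K_p\subseteq K_{p'}$ for ordinary points. The tags of a point of layer $\ell$ come from exactly the layers $\ell-1$ and $\ell\bmod d$, so $p$ and $p'$ have the same layer $\ell$. By K3 they have the same position. If $\ell<d$, the names of layer $\ell$ determine the copy and the gate. If $\ell=d$, the block of layer $1$ determines the copy, and the tag in K5 then determines the gate. So $p=p'$.

\subsection{Satisfiable formulas}

\begin{definition}
A set $S\subseteq J$ is \emph{safe} if it satisfies the following conditions.
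\begin{enumerate}
\item[S1.] $*\in S$.
\item[S2.] If $S$ contains a point at a gate $X$ that uses side $k$, then $X$ has a child $Y$ of side $k$ such that $S$ contains all points at $Y$, in all copies.
\item[S3.] If $S$ contains points at two inputs $[j,z,u]$ and $[j,z,u']$ with $u\ne u'$, in any copies, then $S$ contains all points at $o_1$.
\end{enumerate}
\end{definition}

Put $r=6\lambda+26$.

\begin{lemma}\label{safe}
If $S$ is safe, every minimal explanation of $g_S$ has at most $r$ elements.
\end{lemma}

\begin{proof}
Let $T$ be a minimal explanation, and choose a witness $p_v\in S$ for each $v\in T$. Write $K(v)$ for $K_{p_v}$, so that $T\setminus K(v)=\{v\}$. The witnesses are distinct. Let $T'$ be the set of elements whose witness is ordinary. Then $|T|\le|T'|+1$. We count the elements of $T'$ by kind.

\medskip\noindent\emph{Names.} Suppose that $T'$ has at least three names. Any two of them lie in $K(v)$ for a third name $v$, so all belong to one copy. Let $v$ be a name in $T'$ of least layer. Then $p_v$ belongs to that copy, because $K(v)$ contains the other names. Let $\ell$ be the layer of $p_v$. Since $v\notin K(v)$, K2 shows that $v$ has layer at least $\ell-1$. The other names of $T'$ therefore have layer at least $\ell-1$, and $K(v)$ contains at most $6\lambda$ such names. So $T'$ has at most $6\lambda+1$ names.

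\medskip\noindent\emph{Tags.} Each $K(v)$ has tags from two layers, so $T'$ has tags from at most three. Fix $\ell\ge1$ and $k$, and identify $\tg{\ell,k,y}$ with $y\in\F^2$. Every $K_p$ meets this plane in the empty set, a point or a line. Hence no element of $T'$ in this plane lies in the affine hull of the others, and there are at most three of them.

In layer $0$, a set $K_p$ with two tags contains exactly the tags $\tg{0,\sigma,j,y}$ for one pair $(\sigma,y)$ and all $j$. If $T'$ had three tags of layer $0$, any two would thus share $(\sigma,y)$, and the set $K(v)$ of any one would contain all three. This is impossible. So $T'$ has at most six tags in each layer, and at most $18$ altogether.

\medskip\noindent\emph{Blocks.} Each $K(v)$ meets blocks of at most two copies, so $T'$ meets blocks of at most three. It meets only one block of each copy. To see this, suppose that $v\in V_{\kappa,\ell}$ and $v'\in V_{\kappa,\ell'}$ belong to $T'$, with $\ell<\ell'$. Since $v'\in K(v)$ and $\ell'\ge1$, the point $p_v$ is in copy $\kappa$ and has layer at least $\ell'$. Then K1 gives $v\in K(v)$, a contradiction.

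It remains to show that $T'$ has at most two elements in any block $V=V_{\kappa,\ell}$, since then $|T|\le1+(6\lambda+1)+18+6=r$. Suppose it has three, $v_1,v_2,v_3$. By (\ref{trace}), each $K(v_i)\cap V$ is $V$ without one hole. These three holes are distinct, because the $i$-th contains $v_i$ and neither of the other two elements. The set $R=T\setminus V$ is contained in all three sets $K(v_i)$. We shall find $p\in S$ with $V\cup R\subseteq K_p$, which contradicts the fact that $T$ explains $g_S$.

\medskip\noindent(i) The case $\ell\ge1$. By K4, the three witnesses lie in copy $\kappa$ and layer $\ell$, and their positions have distinct first coordinates. A tag from K3 determines the position, so $R$ has no such tag. Two tags of layer $\ell$ in $R$ would give two distinct polynomials of degree at most two that agree at three arguments. So $R$ has at most one tag.

Let $X$ be the gate of $p_{v_1}$. If $R$ has a tag, write it as $\tg{\ell,k,y}$; then $X$ uses side $k$. Otherwise choose any side $k$ used by $X$, and any $y$. By S2, the set $S$ contains $p=(\kappa,Y,y)$ for some child $Y$ of $X$ of side $k$. The set $K_p$ contains the tag $\tg{\ell,k,y}$, the blocks $V_{\kappa,0},\ldots,V_{\kappa,\ell}$, all names of copy $\kappa$ in layers below $\ell$, and $\nm_\kappa(X)$. This includes everything in $K(v_1)$ other than tags. Hence $V\cup R\subseteq K_p$.

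\medskip\noindent(ii) The case $\ell=0$. Write $\kappa=(\sigma,s')$. By K5, the witnesses are points at inputs, in three distinct copies $(1-\sigma,s_i)$, and the second coordinates of their positions are the distinct values $s'-s_i$. Consequently, outside $V$ the three sets $K(v_i)$ have nothing in common, except possibly one tag of layer $0$.

If $R$ is empty, take $p=*$. Otherwise $R=\{\tg{0,\sigma,j,(z,b)}\}$ for some $j,z,b$, and the gates of the witnesses are the distinct inputs $[j,z,b+s_i]$. By S3, the point $p=(\kappa,o_1,(z,b))$ is in $S$. By K1 and K3, $V\cup R\subseteq K_p$.
\end{proof}

\begin{lemma}\label{yes}
In $P_{\varphi,q}$, every minimal explanation of $g$ has at most $r$ elements. If $\varphi$ is satisfiable, then $\opt(P_{\varphi,q})\le n^r$.
\end{lemma}

\begin{proof}
The set $J$ is safe, which gives the first statement. For the second, evaluate the circuit on the assignment of Lemma~\ref{circuit}(i). List $*$ first. Then list all points at true gates, layer by layer from $d$ down to $1$. Finally list all points at false gates, again from layer $d$ down to $1$.

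Every nonempty prefix is safe. For S2, a true gate is preceded by a true child of each side it uses, and a false gate is preceded by all its children. For S3, one of the two inputs is false, so its points come after those at the true gate $o_1$. By Lemma~\ref{safe}, each prefix has at most $n^r$ minimal explanations. A singleton has at most $n$.
\end{proof}

\subsection{Unsatisfiable formulas}

Let $V$ be a block and $R$ a set of abducibles disjoint from it. A point $p$ \emph{releases} the pair $(V,R)$ if $V\cup R\subseteq K_p$. It \emph{loads index} $i$ if $R\subseteq K_p$ and $V\setminus K_p=V^i$. The \emph{load} of $S$ on $(V,R)$ is the number of indices loaded by points of $S$. We consider two kinds of pairs, which we call \emph{traps}.

\medskip\noindent\emph{Gate traps.} Take a copy $\kappa$, a gate $X$ in layer $\ell<d$, a side $k$ that it uses, and $(a,b)\in\F^2$. Put
\[
V=V_{\kappa,\ell},\qquad R=\nm_\kappa(X)\cup\{\tg{\ell,k,(a,b)}\}.
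\]
The point $(\kappa,X,(i,ki^2+ai+b))$ loads index $i$. The points that release the trap are exactly the points $(\kappa,Y,(a,b))$ where $Y$ is a child of $X$ of side $k$. Indeed, containing $V$ forces copy $\kappa$ and a layer greater than $\ell$. Containing the tag then forces layer $\ell+1$, side $k$ and position $(a,b)$. Finally, $\nm_\kappa(X)$ must be covered by the names of the at most two parents of $Y$, so $X$ is one of these parents.

\medskip\noindent\emph{Input traps.} Take a copy $\kappa=(\sigma,s')$, an index $1\le j\le\nu$, and $(z,b)\in\F^2$. Put
\[
V=V_{\kappa,0},\qquad R=\{\tg{0,\sigma,j,(z,b)}\}.
\]
For every $a\in\F$, the point $((1-\sigma,s),[j,z,b+s],(a,s'-s))$ loads index $s$. The only point that releases the trap is $(\kappa,o_1,(z,b))$. Indeed, the tag occurs only at points of layer $1$ in half $\sigma$ with position $(z,b)$, and at points of layer $d$ in the other half. The latter contain no whole block of half $\sigma$.

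\medskip
Put
\[
\gamma=\frac1{512\nu^2},\qquad w=\frac{\gamma q}{2}.
\]
A set $S$ is \emph{overloaded} if there is a trap on which its load is at least $w$ and which no point of $S$ releases. There are $q^{O(1)}$ traps, so this can be tested in time $q^{O(1)}$.

\begin{lemma}\label{trap}
If $S$ is overloaded, then by fixing truth values one obtains from $g_S$ a formula equivalent to $\bigwedge_{i\in I}\bigvee_{v\in V^i}v$, for some block $V$ and some $I\subseteq\F$ with $|I|\ge w$. Consequently $\ex(S)\ge2^w$.
\end{lemma}

\begin{proof}
Let $(V,R)$ be the trap, and $I$ the set of loaded indices. Make $R$ true and all abducibles outside $V\cup R$ false. The clause of $p\in S$ is satisfied unless $R\subseteq K_p$, in which case it becomes the disjunction of $V\setminus K_p$. This set is not empty, as $p$ does not release the trap. By (\ref{trace}), it is a hole $V^i$ with $i\in I$, or all of $V$. A clause of the second form is implied by one of the first.

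The holes are disjoint pairs, so the resulting formula has $2^{|I|}$ minimal explanations. Now apply Lemma~\ref{basic}(iii).
\end{proof}

\begin{lemma}\label{no}
If $\varphi$ is unsatisfiable, every plan for $P_{\varphi,q}$ contains an overloaded set.
\end{lemma}

\begin{proof}
For $S\subseteq J$ define the densities
\[
\delta_S(\kappa,X)=\frac{|\{y:(\kappa,X,y)\in S\}|}{q^2},\qquad
\mu_\sigma(S)=\frac1q\sum_{s\in\F}\delta_S((\sigma,s),o_2).
\]
The function $\mu=\mu_0+\mu_1$ is subadditive. It is at most $q^{-3}$ on singletons, and $\mu(J)=2$. Let $S$ be the first set of the plan with $\mu(S)\ge1/4$. It is the union of two earlier sets, so $\mu(S)<1/2$. Choose $\sigma$ with $\mu_\sigma(S)\ge1/8$. We assume that $S$ is not overloaded and show that $\mu_{1-\sigma}(S)>1/2$, a contradiction. Write $\delta$ for $\delta_S$.

\medskip\noindent\emph{From a gate to its children.} We claim that if $\delta(\kappa,X)\ge\gamma$ and $X$ uses side $k$, then
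\begin{equation}\label{spread}
\sum_{Y\text{ a child of $X$ of side }k}\delta(\kappa,Y)\ \ge\ \frac78 .
\end{equation}
We use two-point sampling \cite{cg}. Choose $(a,b)\in\F^2$ at random, and let $\xi$ be the number of $i\in\F$ with $(\kappa,X,(i,ki^2+ai+b))\in S$. The values $ki^2+ai+b$ are uniform and pairwise independent. So $\xi$ has mean $q\,\delta(\kappa,X)\ge\gamma q=2w$, and its variance is at most its mean. By Chebyshev's inequality,
\[
\Pr[\xi<w]\le\frac4{\gamma q}\le\frac18 ,
\]
where the last step uses $q\ge\nu^3$ and the assumption that $\nu$ is large. Whenever $\xi\ge w$, the corresponding gate trap must be released, so $S$ contains $(\kappa,Y,(a,b))$ for a child $Y$ of side $k$. This proves (\ref{spread}).

\medskip\noindent\emph{From the output to the inputs.} Fix a copy $\kappa$, and make true exactly those inputs whose density in $\kappa$ is at least $7/8$. Then every other gate $X$ with $\delta(\kappa,X)\ge\gamma$ in layers $1,\ldots,d-1$ is true. For the unary gates of layer $d-1$ this is (\ref{spread}). For an earlier layer, (\ref{spread}) gives a child of density at least $7/16\ge\gamma$ on each side used, and this child is true by induction. So if $\delta(\kappa,o_2)\ge\gamma$, the circuit accepts. By Lemma~\ref{circuit}(ii), at least $q^2/(8\nu)$ inputs then have density at least $7/8$ in $\kappa$.

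Since $\mu_\sigma(S)\ge1/8$, at least $q/16$ values of $s$ satisfy $\delta((\sigma,s),o_2)\ge1/16\ge\gamma$. Hence the set
\[
D=\{(s,[j,z,u]) : \delta((\sigma,s),[j,z,u])\ge7/8\}
\]
has at least $q^3/(128\nu)$ elements.

\medskip\noindent\emph{From the inputs to the other half.} Say that $(s,[j,z,u])\in D$ \emph{reaches} $s'\in\F$ if $S$ contains $((\sigma,s),[j,z,u],(a,s'-s))$ for some $a$. Each member of $D$ reaches at least $7q/8$ values. By Markov's inequality, at least $3q/4$ values $s'$ are reached by at least half of $D$. Fix one of them, and put $\kappa'=(1-\sigma,s')$.

A member $(s,[j,z,u])$ that reaches $s'$ gives a point of $S$ that loads index $s$ in the input trap of $\kappa'$ with parameters $j$ and $(z,u-s)$. Different members give different pairs of a trap and an index. So the loads on the $\nu q^2$ input traps of $\kappa'$ sum to at least $q^3/(256\nu)$.

The traps of load less than $w$ contribute at most $\nu q^2w=q^3/(1024\nu)$ to this sum, and no load exceeds $q$. Thus at least $3q^2/(1024\nu)$ of these traps have load at least $w$, and all of those are released. A point $(\kappa',o_1,y)$ releases $\nu$ input traps, so
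\[
\delta(\kappa',o_1)\ge\frac{3}{1024\nu^2}\ge\gamma .
\]
Now (\ref{spread}) gives $\delta(\kappa',o_2)\ge7/8$. This holds for at least $3q/4$ values $s'$, so $\mu_{1-\sigma}(S)\ge21/32>1/2$.
\end{proof}

\subsection{The main theorem}

\begin{theorem}\label{main}
There is a constant $r$ such that the following holds for every $0<\varepsilon<1/2$. Consider irredundant flat programs with $n$ abducibles and at most $n^r$ subgoals, in which every minimal explanation of $g$ has at most $r$ elements. It is NP-hard to distinguish between the following two cases:
\begin{enumerate}
\item[(a)] some order has peak at most $n^r$;
\item[(b)] every plan has peak at least $2^{n^{1/2-\varepsilon}}$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $C=\lceil3/\varepsilon\rceil$. Given $\varphi$, find a prime $q$ with $\nu^C\le q\le2\nu^C$ and construct $P_{\varphi,q}$. This takes polynomial time. By Section~\ref{program} and Lemma~\ref{yes}, the program has the stated form, and (a) holds if $\varphi$ is satisfiable. If $\varphi$ is unsatisfiable, every plan has peak at least $2^w$, by Lemmas~\ref{trap} and~\ref{no}. By (\ref{size}),
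\begin{equation}\label{gap}
w=\frac{q}{1024\nu^2}=\Omega\left(\frac{\sqrt n}{\nu^{5/2}\sqrt{\log q}}\right).
\end{equation}
Since $n^\varepsilon\ge q^{2\varepsilon}\ge\nu^6$, we have $w\ge n^{1/2-\varepsilon}$ for large $\nu$.
\end{proof}

An analyser has to produce a plan, but need not know its peak. The next corollary shows that this task is hard as well. Recall that the Exponential Time Hypothesis \cite{ip} implies that satisfiability of 3-CNF formulas cannot be decided in time $2^{o(\nu)}$.

\begin{corollary}\label{search}
\begin{enumerate}
\item[(i)] Let $0<\varepsilon<1/2$. Unless P${}={}$NP, no algorithm running in time polynomial in $|P|+\opt(P)$ returns, for every flat program $P$, a plan of peak at most
\[
2^{n^{1/2-\varepsilon}}\cdot(|P|+\opt(P))^{O(1)}.
\]
\item[(ii)] Under the Exponential Time Hypothesis, no polynomial-time algorithm returns a plan of peak at most $2^{\sqrt n/\log^6n}$ for all flat programs with $n$ sufficiently large, $m\le n^r$ and $\opt(P)\le n^r$.
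\end{enumerate}
\end{corollary}

\begin{proof}
For (i), construct $P_{\varphi,q}$ as in Theorem~\ref{main}, with $\varepsilon/2$ in place of $\varepsilon$. Run the algorithm for the time it is allowed when $\opt(P)\le n^r$. Accept iff it returns a plan without an overloaded set. If $\varphi$ is satisfiable and $\nu$ is large, it returns a plan of peak less than $2^w$, which we accept by Lemma~\ref{trap}. If $\varphi$ is unsatisfiable, we reject by Lemma~\ref{no}. This decides satisfiability in polynomial time.

For (ii), use the same test with a prime $q$ between $2^{\lceil\sqrt\nu\rceil}$ and twice that number. Then $\log n=\Theta(\sqrt\nu)$, and (\ref{gap}) gives $w=\Omega(\sqrt n/\log^{11/2}n)$. This exceeds $\sqrt n/\log^6n$ for large $\nu$, so the test is correct. It takes time $q^{O(1)}=2^{O(\sqrt\nu)}$.
\end{proof}

Part (i) also covers dynamic heuristics. Suppose that a procedure chooses each next subgoal in time polynomial in $|P|$ and the size of the answers computed so far. If its peak were always polynomial in $|P|+\opt(P)$, then so would be its running time, and P${}={}$NP would follow.

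\section{Recycling Compressed Answers}\label{dnnf}

The formula in Lemma~\ref{trap} has many minimal explanations but a short factored form. One might hope to escape the theorem by storing answers as circuits. A DNNF \cite{darwiche} is a circuit of $\wedge$ and $\vee$ gates over literals in which the children of each $\wedge$ gate have no variable in common. Lists of explanations, ordered binary decision diagrams and sentential decision diagrams all translate into DNNFs with polynomial overhead. Fixing truth values does not increase the size of a DNNF.

We use the following case of a theorem of Amarilli, Capelli, Monet and Senellart \cite{acms}. If $\Gamma$ is a graph of maximum degree at most four and treewidth $t$, then every DNNF for $\bigwedge_{\{x,x'\}\in E(\Gamma)}(x\vee x')$ has size $2^{\Omega(t)}$.

\begin{theorem}\label{compressed}
There is a constant $\eta>0$ such that, for programs of the form in Theorem~\ref{main}, it is NP-hard to distinguish between the following two cases:
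\begin{enumerate}
\item[(a)] some order has peak at most $n^r$;
\item[(b)] every plan contains a set $S$ such that all DNNFs for $g_S$ have size at least $2^{n^\eta}$.
\end{enumerate}
\end{theorem}

\begin{proof}
Take $\nu^3\le q\le2\nu^3$, and change only the blocks. A block $V$ now has one abducible $v_Z$ for each $Z\subseteq\F$ with $1\le|Z|\le4$, and its holes are $V^i=\{v_Z:i\in Z\}$. Then $q^2\le n\le\nu^{O(1)}$ and $w=\Omega(\nu)$. The fact that the holes were disjoint pairs was used only for the value of $n$ and for the final count in Lemma~\ref{trap}. So irredundancy, Lemmas~\ref{yes} and~\ref{no}, and the first statement of Lemma~\ref{trap} remain valid. In particular, (a) holds if $\varphi$ is satisfiable.

Otherwise every plan has a set $S$ such that $g_S$ restricts to $\bigwedge_{i\in I}\bigvee_{v\in V^i}v$, with $|I|\ge w$. Let $\Gamma$ be the $t\times t$ grid, where $t=\lfloor\sqrt{w/2}\rfloor$. It has treewidth $t$ and at most $w$ edges. Identify its edges with distinct members of $I$. For a vertex $x$, let $Z(x)$ be the set of edges at $x$. These sets are distinct, and each has between two and four elements.

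Make $v_{\{i\}}$ true for each $i\in I$ that is not an edge, leave the abducibles $v_{Z(x)}$ free, and make the rest of $V$ false. What remains is $\bigwedge_{\{x,x'\}\in E(\Gamma)}(v_{Z(x)}\vee v_{Z(x')})$. Thus every DNNF for $g_S$ has size $2^{\Omega(\sqrt\nu)}$, which gives (b) for a suitable $\eta$.
\end{proof}

In case (a) the stored answers are small DNFs, and hence have small structured DNNFs. The gap therefore holds in the bottom-up compilation model of \cite{dcm} too. We do not claim that these answers have small decision diagrams.

\section{A Matching Strategy}\label{strategy}

We now show that the exponent $1/2$ cannot be raised. The following bound is a form of the subexponential bound of Boros, Elbassioni and Makino \cite{bem}. We include a proof to make explicit the bound we need and the time taken to find the order.

\begin{theorem}\label{upper}
Given a flat program $P$, one can find in time polynomial in $|P|$ an order of peak at most
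\[
N^{1+\sqrt n\ln m}\cdot n^{1+\sqrt n},\qquad\text{where }N=\ex(J).
\]
\end{theorem}

\begin{proof}
For $Z\subseteq A$ let $J[Z]=\{p:Z\subseteq K_p\}$. Making $Z$ true turns $g_J$ into $g_{J[Z]}$, so $\ex(J[Z])\le N$. Call $p$ \emph{large for $Z$} if $p\in J[Z]$ and $|K_p\setminus Z|>\sqrt n$. The order is produced by $\mathrm{List}(\emptyset)$, where $\mathrm{List}(Z)$ does the following.
\begin{enumerate}
\item While some unlisted point is large for $Z$, choose $x\notin Z$ that lies in $K_p$ for as many such points $p$ as possible, and call $\mathrm{List}(Z\cup\{x\})$.
\item List the remaining unlisted points of $J[Z]$ in any order.
\end{enumerate}
A call $\mathrm{List}(Z)$ lists only points of $J[Z]$, and on its return all of $J[Z]$ is listed. The depth of the recursion is at most $n$, and calls at the same depth list disjoint nonempty sets. So the running time is polynomial.

Consider a moment at which a point has just been listed in step 2 of $\mathrm{List}(Z)$. Let $Z_1,\ldots,Z_k$ be the arguments of the completed calls that were made directly by calls still active. The current prefix is
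\[
J[Z_1]\cup\cdots\cup J[Z_k]\cup Q,
\]
where $Q\subseteq J[Z]$ is nonempty and has no point that is large for $Z$.

To bound $k$, follow the active calls from the outermost to the innermost, and count the unlisted points that are large for the argument of the call at hand. The count starts at no more than $m$, and does not increase when we enter the next active call. It is at least one before each of the $k$ completed calls. By averaging over $x$, each such call multiplies it by at most $1-1/\sqrt n$. Hence $k\le1+\sqrt n\ln m$.

A minimal explanation $T$ of $g_Q$ is disjoint from $Z$, since no element of $Z$ can have a witness in $Q$. If $p$ is a witness for $v\in T$, then $T\setminus\{v\}\subseteq K_p\setminus Z$, so $|T|\le1+\sqrt n$. Thus $\ex(Q)\le n^{1+\sqrt n}$, and Lemma~\ref{basic}(ii) gives the bound.
\end{proof}

When $m$ and $N$ are polynomial in $n$, this peak is $2^{O(\sqrt n\log^2n)}$. In particular, this holds whenever $m\le n^r$ and $\opt(P)\le n^r$. By Corollary~\ref{search}, on those programs the exponent $1/2$ is the best that a polynomial-time strategy can guarantee, unless P${}={}$NP. Under the Exponential Time Hypothesis, the logarithm of the guarantee is optimal up to a polylogarithmic factor.

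\section{Concluding remarks and future work}

Lin and You asked for a system that decides how best to recycle computed answers. We have studied one decision that arises in doing so, the order and grouping in which stored answers are multiplied out. On flat programs with polynomially many subgoals and final explanations, a greedy strategy achieves a peak of $2^{n^{1/2+o(1)}}$. Unless P${}={}$NP, no efficient strategy lowers this exponent, even when an order of polynomial peak exists. The same holds for the edge order in Berge multiplication. A hardness result for flat programs also applies to any larger class of logic programs that is evaluated in this way.

Several questions remain. We have not determined the best exponent in Theorem~\ref{compressed}, or whether a similar gap holds for flat programs when answers must be stored as ordered binary decision diagrams. Our plans introduce new goals only for conjunctions of subgoals, and the proof of Lemma~\ref{no} depends on this. It would be interesting to know whether good plans become easier to find when new goals may also be defined by disjunction or by negation as failure.

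\end{document}
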